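# Jointly Private EM for Latent Labels: Methods and an All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Private expectation-maximization (EM) algorithms release the parameter of a latent variable model. We ask what it costs to tell each individual their own latent label, while hiding every record from all the other individuals together. For the symmetric two-component Gaussian mixture, we show that labels can be recovered at signal levels where every private estimate of the parameter is useless for classification. We also show that privacy turns the smooth decay of the misclassification rate into a jump. Suppose that the dimension $d\ge n$ grows polynomially in the sample size and that $\epsilon=n^{-b}$. For $0<b<1/3$, the jump occurs when the squared signal-to-noise ratio reaches $4\log(1/\epsilon)$. Below this value no algorithm asymptotically beats guessing, and above it a polynomial-time EM algorithm attains the non-private error exponent. For $1/3<b<2/3$, the critical squared separation is $\sqrt d/(n\epsilon^{3/2})$, up to a factor $n^{o(1)}$. We also find the corresponding thresholds for $d<n$.

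## 1 Introduction

Medical and behavioral data are often collected to sort people into groups that cannot be observed directly, such as the subtypes of a disease. These records are sensitive, and differential privacy (DP; Dwork et al., 2006) is the standard way to limit what an analysis reveals about any one of them. Privacy costs accuracy, and minimax theory can say how much of that cost is unavoidable.

Zhang and Zhang (2021) studied this cost for latent variable models through a private EM algorithm. In the Gaussian mixture with centers $\pm\beta\in\mathbb R^d$, they find that privacy adds $d/(n\epsilon)$ to the estimation error, up to logarithmic factors. For $s$-sparse $\beta$, the factor $d$ becomes $s\log d$. Their data analysis then assigns each patient to the nearer of $\pm\hat\beta$.

EM has a second output. Its E-step estimates the label of each participant, which may be all that the participant wants to know. We ask what it costs to give every individual their own label, so that each record stays private even if everyone else pools their answers. This requirement is joint differential privacy (JDP).

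Let $\Delta$ be the size of $\|\beta\|_2$, and define the signal-to-noise ratio
$$\lambda=\frac{\Delta^2}{\sqrt{\Delta^2+d/n}}.$$
Without privacy, the optimal misclassification rate is $e^{-(1+o(1))\lambda^2/2}$ as $\lambda\to\infty$ (Ndaoud, 2022). Our contributions are as follows.

- We give a polynomial-time JDP version of EM that needs no warm start. Its privacy cost depends on the number of individuals near the decision boundary. This number is about $ne^{-\lambda^2/2}+1/\epsilon$, where the second term counts records that an adversary could place there unnoticed.
- We prove that both terms are necessary, which gives an all-or-nothing transition. For $d\ge n$ and $\epsilon=n^{-b}$ with $0<b<1/3$, the minimax error drops from $1/2-o(1)$ to about $\epsilon^2$ as $\lambda^2$ crosses $4\log(1/\epsilon)$.
- We show that a useful private estimate of $\beta$ requires $\Delta^2\gtrsim\min\{\sqrt d,\ d/(n\epsilon)\}$. This is polynomially more than label recovery requires.

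**Related Work.** The non-private clustering rate is due to Giraud and Verzelen (2019) and, with its sharp constant, to Ndaoud (2022). From the latter we take the iteration on a Gram matrix with deleted diagonal, and the Gaussian prior used for lower bounds. Private algorithms for mixtures have concentrated on the parameters (Kamath et al., 2019; Zhang and Zhang, 2021; Chen et al., 2023). Private community detection publishes the whole labeling of a graph, under edge or node privacy (Chen et al., 2023; Klopp and Zadik, 2026).

JDP was introduced by Kearns et al. (2014). It is usually achieved by publishing a private summary that each person combines with their own record (Hsu et al., 2014). The closest work to ours is Aliakbarpour et al. (2024), who show that separate answers can beat every such summary. Their tasks have no latent variables, and their algorithm adds noise for all $n$ answers. Here that approach would call for $\lambda$ of order $1/\epsilon$, whereas we show that order $\sqrt{\log(1/\epsilon)}$ suffices in the regime above.

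The idea of paying only for unstable predictions appears in Bassily et al. (2018). They train on disjoint subsamples, which would lose the signal when $d\ge n$. We use propose-test-release (Dwork and Lei, 2009), with gradually relaxed conditions in the spirit of Brown et al. (2023). Our lower bounds build on tracing attacks (Bun et al., 2014; Cai et al., 2021). To our knowledge, neither the all-or-nothing threshold nor the $\epsilon^{-3/2}$ law for label recovery has appeared before.

**Organization of this paper.** Section 2 states the problem. Section 3 presents the algorithm and its guarantee. Section 4 gives the lower bounds and the thresholds, and Section 5 concludes. Appendix A proves the main results, and Appendix B proves the lemmas.

**Notations.** For vectors, $\|v\|_0$ counts nonzero entries, $v_{-i}$ omits entry $i$, and $\odot$ is the entrywise product. For matrices, $\|\cdot\|$ is the operator norm. The map $\Pi_T$ clips each entry to $[-T,T]$. Positive parts, absolute values and signs act entrywise, with $\operatorname{sign}(0)=1$. The standard normal tail is $\bar\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences.

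## 2 Problem Formulation

### 2.1 The model and the EM algorithm

We observe
$$y_i=z_i\beta+e_i,\qquad i=1,\dots,n,$$
where the labels $z_i$ are uniform signs, $e_i\sim N(0,I_d)$, and all these variables are independent. The parameter lies in $\Theta=\{\beta:\Delta\le\|\beta\|_2\le2\Delta\}$. Labels are identifiable only up to a global sign, so the loss is
$$\mathcal L(\hat z,z)=\min_{s=\pm1}\frac{\|\hat z-sz\|_0}{n}\in[0,1/2].$$

EM alternates between $u_j\leftarrow\tanh\langle y_j,\beta\rangle$ and $\beta\leftarrow n^{-1}\sum_iu_iy_i$. Eliminating $\beta$ gives an iteration on soft labels alone:
$$u_j\leftarrow\tanh\Big(\frac1n\sum_i\langle y_j,y_i\rangle u_i\Big).\tag{1}$$

### 2.2 Joint differential privacy

**Definition 2.1** (Kearns et al., 2014). A randomized map $Y\mapsto\hat z(Y)\in\{\pm1\}^n$ is $(\epsilon,\delta)$-JDP if, for every $i$, all data sets $Y,Y'$ differing only in record $i$, and every set $S$,
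$$\mathbb P(\hat z_{-i}(Y)\in S)\le e^\epsilon\,\mathbb P(\hat z_{-i}(Y')\in S)+\delta .$$

Ordinary DP requires this inequality for the entire output. Both definitions concern arbitrary data sets. We study
$$\mathcal R=\inf_{\hat z\ (\epsilon,\delta)\text{-JDP}}\ \sup_{\beta\in\Theta}\mathbb E\,\mathcal L(\hat z,z).$$
Throughout, we assume $n\ge C$, $d\ge C\log^2n$ and $0<\delta\le1/n\le\epsilon\le1$. We write $\ell=\log(n/\delta)$.

We use the Gaussian mechanism in the following form (Dwork and Roth, 2014, Theorem A.1). For $\epsilon'<1$, two Gaussian laws with covariance $\sigma^2I$ satisfy the $(\epsilon',\delta)$ inequality if their means are within distance $\sigma\epsilon'/\sqrt{2\log(1.25/\delta)}$.

## 3 Jointly Private EM Algorithm

### 3.1 Methodology

We make three changes to (1). We truncate the inner products, omit the term $i=j$, and replace $\tanh$ by a ramp that reaches $\pm1$ exactly. The ramp is what makes privacy cheap, because a saturated label does not move at all under a small change in its score. We then test privately that few labels are close to being unsaturated.

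For large universal constants $C_0$ and then $C_1$, set
$$\bar\lambda=\min\{\lambda,3\sqrt{\log n}\},\quad h=C_1\bar\lambda^{-1/2},\quad\gamma=10^{-8}h^2,\quad\eta=e^{-(1-6h)^2\bar\lambda^2/2},$$
$$T=C_0(\sqrt{d\log n}+\Delta^2),\quad B=\frac{T}{n\Delta^2},\quad k=\Big\lceil\frac{12\ell}{\epsilon}\Big\rceil,\quad M=1600(n\eta+k),\quad\rho=\frac{6B\sqrt M}{h}.$$
Here $h$ is the half-width of the ramp, $M$ bounds the number of uncertain labels, and $\rho$ bounds the sensitivity. We have not optimized the constants.

Define a symmetric matrix $A$ by $A_{ii}=0$ and $A_{ij}=\Pi_T(\langle y_i,y_j\rangle)/(n\Delta^2)$ for $i\ne j$. Its entries are bounded by $B$, and record $i$ affects only row and column $i$. Put
$$\mu(A)=\tfrac1n\max\{\langle A,X\rangle:\ X\succeq0,\ X_{ii}=1\ \text{for all }i\}.$$
The test uses two conditions, each of which weakens as the level $t$ grows.

**Condition 3.1** (Structure$(t)$). There are a symmetric matrix $W_0$, a number $\nu\in[1,4]$ and weights $\omega\in[0,1]^n$ such that
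$$\|W_0\|\le\gamma,\qquad\|\omega\|_1\le t,\qquad\nu\le\mu(A)+\gamma+4Bt,$$
and $|(A-W_0)_{ij}|\le\nu/n+B(\omega_i+\omega_j)$ for all $i,j$.

This convex feasibility problem certifies that $A$ is nearly of rank one, apart from corruptions of total weight $t$.

**Condition 3.2** (Margin$(t)$). The scores $x$ and soft labels $u$ computed below satisfy $\|x-Au\|_2\le B$ and
$$\big\|(4h-3Bt-|x|)_+\big\|_2\le q_t:=\frac{h\sqrt M}{10}+3Bt\sqrt M+4h\sqrt t .$$

This says that the iteration has converged and that few scores are near zero.

**Algorithm 1: Jointly private EM.**

*Input:* the data and $\Delta,\epsilon,\delta$.

1. Form $A$. If Structure$(k)$ fails, set $u=0$ and $\Gamma=k$, and go to step 5.
2. Choose a solution $(W_0,\nu,\omega)$ of Structure$(k)$ and let $P=\Pi_{\nu/n}(A-W_0)$. Let $u^0$ be the sign vector of an eigenvector for the largest eigenvalue of $P$. Make both choices deterministically.
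3. For $s=1,\dots,N_0=2\lceil\log_2n\rceil+2$, compute $x^s=Au^{s-1}$ and $u^s=\Pi_1(x^s/h)$. Put $(x,u)=(x^{N_0},u^{N_0})$.
4. Let $\Gamma$ be the least $t\in\{0,\dots,k-1\}$ for which Structure$(t)$ and Margin$(t)$ both hold. Set $\Gamma=k$ if there is none.
5. If $\Gamma+\mathrm{Laplace}(2/\epsilon)>k/2$, let $\hat z$ consist of independent uniform signs. Otherwise let $\hat z=\operatorname{sign}(\pm u+g/\sqrt{6\ell})$, with one uniformly random global sign and $g\sim N(0,I_n)$.

*Output:* $\hat z_j$ to individual $j$.

The algorithm uses $O(k)$ semidefinite programs, one eigenvector computation and $O(\log n)$ EM steps. Treating semidefinite programs as solved exactly, it runs in polynomial time on every input.

### 3.2 Theoretical guarantees

The analysis needs the following inequalities, which do not involve the data:
$$h\le\frac1{100},\qquad Bk\le\gamma,\qquad M\le\gamma n,\qquad\rho\le\frac{\epsilon}{400\ell}.\tag{2}$$

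**Lemma 3.3.** Assume (2). Let $(\Gamma,u)$ and $(\Gamma',u')$ be computed from any two data sets differing only in record $i$. Then $|\Gamma-\Gamma'|\le1$. If $\Gamma<k$, then also $\min_\pm\|(u\pm u')_{-i}\|_2\le\rho$.

**Theorem 3.4.** Let $\eta_+=\exp(-\lambda^2/2+6C_1\lambda^{3/2})$. Suppose that $\lambda\ge C$ and
$$n\epsilon\ge C\ell^3\Big(1+\frac{\sqrt d}{\Delta^2}\Big)\sqrt{n\eta_++\frac1\epsilon}.\tag{3}$$
Then Algorithm 1 is $(\epsilon,\delta)$-JDP, and
$$\sup_{\beta\in\Theta}\mathbb E\,\mathcal L(\hat z,z)\le\eta_++Cn^{-3}.$$

The error bound does not depend on $\epsilon$, so privacy enters only through (3). To interpret that condition, let $m=n\eta_++1/\epsilon$. For $\Delta^2\le\sqrt d$, it reads $\Delta^2\gtrsim\sqrt{dm}/(n\epsilon)$ up to logarithms. Compared with the estimation cost $\sqrt{d\cdot d}/(n\epsilon)$, one factor $d$ is replaced by the number of individuals who may lie near the boundary.

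Since $\sqrt d/\Delta^2\le\sqrt n/\lambda$, condition (3) holds in every dimension once $\eta_+\le c\epsilon^2/\ell^6$ and $n\epsilon^3\ge C\ell^6$. For fixed $\epsilon$, polynomially small $\delta$ and large $n$, it therefore suffices that $\lambda^2\ge13\log\log n$.

## 4 Lower Bounds and Phase Transitions

Define
$$\eta_-=\bar\Phi\big((1+2d^{-1/4})\lambda\big),\qquad\chi=1+\frac{n(1+\Delta^2)}d,\qquad m_\xi=\frac\xi\epsilon+ne^{-(1+d^{-1/4})\Delta^2/2}.$$
The quantity $1-2\mathcal R$ is the best achievable advantage over an error rate of one half.

**Proposition 4.1.** The following bounds hold.

(a) $\displaystyle(1-2\mathcal R)^2\le\frac{C\chi\,(\epsilon+n^{-1/2})}{\sqrt{\eta_-}}.$

(b) For every $\xi\in[0,1]$,
$$(1-2\mathcal R)^2\le C\left(\xi+\frac1n+\frac{\Delta^2}{\sqrt d}+\frac{n\epsilon\Delta^2}{\sqrt{d\min(d,m_\xi)}}\right).$$

(c) Even without the privacy constraint, $\mathcal R\ge\eta_-/8-n^{-4}$.

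Part (c) is Ndaoud's bound, adapted to our parameter set.

Part (a) explains the jump when $d\ge n$. Privacy allows a typical individual's expected answer to fluctuate by only about $\epsilon$ with the noise in the other records. That same noise pushes a fraction of about $\eta_-$ of the scores past the midpoint of the two clusters. A rule with any constant advantage must therefore fluctuate by about $\sqrt{\eta_-}$ or more.

Part (b) accounts for the term $1/\epsilon$. A private algorithm must keep working when $\xi/\epsilon$ records are placed between the clusters, and their answers can then be used to trace the other records.

The next result concerns algorithms that release a parameter estimate.

**Proposition 4.2.** Suppose that $n\to\infty$ and $\Delta^2=o(\min\{\sqrt d,\ d/(n\epsilon)\})$. For any $(\epsilon,\delta)$-DP unit vectors $\hat v$, there are $\beta\in\Theta$ such that $\langle\hat v,\beta\rangle\to0$ in probability. In particular, the rule $\operatorname{sign}\langle\hat v,y\rangle$ has error tending to $1/2$ on a new observation, under either orientation.

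Combining the upper and lower bounds gives our main result.

**Theorem 4.3.** Let $d=n^{a+o(1)}$, $\epsilon=n^{-b+o(1)}$ and $\log(1/\delta)=n^{o(1)}$. Assume $0\le b<2/3$ and $a>\max(b,1-b)$, and put $a_1=\min(a,1)$.

(i) Suppose that $a_1+3b<2$ and $\lambda^2=(2r+o(1))\log n$ with $0\le r\le3$. Put $r^*=a_1+2b-1$. Then
$$\mathcal R=\begin{cases}1/2-o(1),&r<r^*,\\ n^{-r+o(1)},&r>r^*.\end{cases}$$

(ii) Suppose that $a_1+3b>2$ and $\Delta^2=n^{\theta+o(1)}\sqrt d/(n\epsilon^{3/2})$. Then
$$\mathcal R=\begin{cases}1/2-o(1),&\theta<0,\\ O(n^{-3}),&\theta>0.\end{cases}$$

Algorithm 1 attains the upper bounds in both cases.

For $a\ge1$, the threshold in (i) is $\lambda^2=4b\log n$, as announced. When $0<r<r^*$, a non-private algorithm labels all but a polynomially small fraction of individuals correctly, while no JDP algorithm reaches $51\%$ accuracy. When $r>r^*$, the private and non-private exponents agree.

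The assumption $a+b>1$ says that the estimation cost $d/(n\epsilon)$ diverges polynomially. Throughout the range of the theorem, the critical value of $\Delta^2$ is polynomially smaller than $\min\{\sqrt d,\ d/(n\epsilon)\}$. By Proposition 4.2, there is thus a wide range in which every participant learns their label but no useful direction can be published.

## 5 Conclusion

In the Gaussian mixture, recovering the latent labels has a different privacy cost from estimating the parameter. The cost is governed by the individuals near the decision boundary, and it produces a jump from guessing to the non-private error exponent. Our bounds do not determine the width of the critical window, or whether the $\log\log n$ requirement at fixed $\epsilon$ is necessary. The range $\epsilon<n^{-2/3}$, sparse centers and mixtures of regressions remain open.

## A Proofs of main results

### A.1 Proof of Theorem 3.4

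Call $v\in[-1,1]^n$ an *anchor* of $A$ if $|v_j|=1$ and $v_j(Av)_j\ge2h$ for all but at most $M/4$ indices $j$. We need two lemmas.

**Lemma A.1.** Assume (2) and Structure$(k)$, and let $v$ be an anchor of $A$. Then $\|x-Au\|_2\le B$. After possibly negating $(x,u)$, we also have $\|u-v\|_0\le M$.

**Lemma A.2.** Let $\lambda\ge C$, $\beta\in\Theta$ and $\nu=\|\beta\|_2^2/\Delta^2$. There is a random variable $Z\ge0$ with $\mathbb Ee^Z\le e^{n\eta}$ such that, with probability at least $1-n^{-3}$,
$$\|A-\nu zz^\top/n\|\le\gamma,\qquad\|(5h-z\odot Az)_+\|_2\le h\sqrt Z .$$

*Parameters.* For large $\lambda$ and $n$, we have $h\le1/100$, $3200\eta\le\gamma$ and $\eta\le\eta_++n^{-3}$. Moreover,
$$B\le\frac{C\sqrt\ell}{n}\Big(1+\frac{\sqrt d}{\Delta^2}\Big),\quad h\ge c\ell^{-1/4},\quad k\le\frac{13\ell}\epsilon,\quad M\le C\ell\Big(n\eta_++\frac1\epsilon\Big).$$
Substituting these bounds shows that (3) implies (2).

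*Privacy.* Fix two data sets differing in record $i$. Let $p,p'$ be the probabilities of passing the test in step 5, and let $Q,Q'$ be the laws of $\hat z_{-i}$ after passing. Since $|\Gamma-\Gamma'|\le1$, we have $p\le e^{\epsilon/2}p'$ and $1-p\le e^{\epsilon/2}(1-p')$.

If $\Gamma=k$, then $p\le e^{-\epsilon k/4}\le\delta$. If $\Gamma<k$, couple the global signs so that the two Gaussian means, without coordinate $i$, are within distance $\rho$. The Gaussian mechanism then gives $Q(S)\le e^{\epsilon/2}Q'(S)+\delta$. In both cases $pQ(S)\le e^\epsilon p'Q'(S)+\delta$. The output after a failed test does not depend on the data, so the algorithm is $(\epsilon,\delta)$-JDP.

*Accuracy.* With probability at least $1-2n^{-3}$, the conclusions of Lemma A.2 hold and $Z\le n\eta+3\log n\le M/400$. We work on this event.

Structure$(0)$ holds with $W_0=A-\nu zz^\top/n$ and $\omega=0$, because $\mu(A)\ge z^\top Az/n\ge\nu-\gamma$. At most $Z/9$ indices have $z_j(Az)_j<2h$, so $z$ is an anchor. Choose the sign given by Lemma A.1 and put $w=u-z$. Then $\|w\|_0\le M$, and hence
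$$\|Aw\|_2\le(4\sqrt{M/n}+\gamma)\|w\|_2\le\tfrac h2\|w\|_2 .$$

Let $D=\|(4h-z\odot x)_+\|_2$. Since $\|x-Az-Aw\|_\infty\le B\le h$, we have $D\le h\sqrt Z+\frac h2\|w\|_2$. Also $h|w_j|\le(h-z_jx_j)_+$, so $h\|w\|_2\le D$. Therefore
$$D\le2h\sqrt Z\le h\sqrt M/10 .$$
Thus Margin$(0)$ holds and $\Gamma=0$.

Each index with $u_j\ne z_j$ contributes at least $9h^2$ to $D^2$, so there are at most $Z$ such indices. The test fails with probability at most $e^{-3\ell}\le n^{-3}$. The same bound holds for the probability that the Gaussian noise flips a given saturated label. The risk is therefore at most $\mathbb EZ/n+Cn^{-3}$, and $\mathbb EZ\le n\eta$ by Jensen's inequality. $\square$

### A.2 Proof of Proposition 4.1

We use the following form of the standard tracing inequality.

**Lemma A.3.** Let $e\sim N(0,I_d)$, and let $O$ be the output of an algorithm that is $(\epsilon,\delta)$-DP in the single record $e$. Suppose that $\mathbb EF(o,e)=0$ for every fixed $o$. Put $\sigma=\sup_o\mathbb E|F(o,e)|$ and $\bar F=\mathbb E\sup_o|F(o,e)|$. Then
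$$\mathbb EF(O,e)\le2\epsilon\sigma+2\delta\bar F,\qquad\mathbb E|F(O,e)|\le3\sigma+\delta\bar F .$$

**Reduction to pairs.** Fix an algorithm. Give $\beta$ the prior $N(0,\tau^2I_d)$, where $\tau^2d=(1+d^{-1/4})\Delta^2$. By chi-square concentration, the prior mass outside $\Theta$ is at most $2e^{-c\sqrt d}\le n^{-4}$.

Let $\alpha_{jr}=\mathbb E[\hat z_j\hat z_rz_jz_r]$, and let $\alpha$ be its average over pairs $j\ne r$. Since $1-2\mathcal L=|\langle\hat z,z\rangle|/n$,
$$\mathbb E(1-2\mathcal L)^2=\frac{1+(n-1)\alpha}{n}.\tag{4}$$
The worst-case risk $R$ of the algorithm thus satisfies $(1-2R)^2\le2\alpha_++3/n$. For (a) and (b), it suffices to fix $r$ and bound the average of $\alpha_{jr}$ over $j$. Write $\zeta_j=\hat z_j\hat z_rz_r$ and $n'=n-1$.

Let $\mathcal G_i$ be generated by $\beta$, the labels and all noise vectors except $e_i$. For $j\notin\{i,r\}$, let $D_{ij}$ be functions of the model variables that are centered given $\mathcal G_i$. Put
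$$\sigma_i=\max_{o_j=\pm1}\mathbb E\Big[\Big|\sum_jo_jD_{ij}\Big|\ \Big|\ \mathcal G_i\Big].$$
Then every JDP algorithm satisfies
$$\sum_{i,j}\mathbb E[\zeta_jD_{ij}]\le2\epsilon\sum_{i\ne r}\mathbb E\sigma_i+3\,\mathbb E\sigma_r+2\delta\sum_{i,j}\mathbb E|D_{ij}|.\tag{5}$$
To see this, condition on $\mathcal G_i$. For $i\ne r$, the relevant $\zeta_j$ are functions of $\hat z_{-i}$, so the first inequality of Lemma A.3 applies. For $i=r$, bound the sum by $|\sum_j\hat z_jD_{rj}|$ and use the second inequality.

**Proof of (a) and (c).**

*Step 1: a one-dimensional statistic.* For $j\ne r$, define
$$v_j=\frac{y_j}{\|y_j\|_2},\qquad b_j=\langle\beta,v_j\rangle,\qquad x_j=\frac1{n'}\sum_{i\ne j}\langle z_iy_i,v_j\rangle,\qquad\tau_1^2=\frac{\tau^2}{1+\tau^2}.$$
Condition on $(y_j,z_{-j})$. The label $z_j$ remains uniform, and given $z_j$ we have $\beta\sim N(z_j\tau_1^2y_j,\tau_1^2I)$. Thus $b_j\sim N(z_j\tau_1^2\|y_j\|_2,\tau_1^2)$, and $x_j-b_j$ is an independent $N(0,1/n')$ variable.

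The rest of the data consists of the components of the other records orthogonal to $v_j$ and the deviations $\langle z_iy_i,v_j\rangle-x_j$. These are conditionally independent of $(z_j,b_j,x_j)$. Hence
$$f_j=\mathbb E[\zeta_j\mid y_j,z,b_j,x_j]$$
is a function of $(y_j,z_{-j},x_j)$ alone. Put $\bar f_j=\mathbb E[f_j\mid\beta,z,y_j]$, which is a function of $(y_j,z_{-j},b_j)$. By the tower property,
$$\mathcal E_j:=\mathbb E(f_j-\bar f_j)^2=\mathbb E[\zeta_j(f_j-\bar f_j)].\tag{6}$$

*Step 2: accuracy forces fluctuation.* Still conditioning on $(y_j,z_{-j})$, let $p_\pm$ be the density of $x_j$ given $z_j=\pm1$. Let $m_\pm$ and $V_\pm$ be the corresponding mean and variance of $f_j$. Then $\alpha_{jr}=\mathbb E(m_+-m_-)/2$, and
$$\int\min(p_+,p_-)=2\bar\Phi(\lambda_j),\qquad\lambda_j=\frac{\tau_1^2\|y_j\|_2}{\sqrt{\tau_1^2+1/n'}}.$$
With probability at least $1-n^{-4}$, we have $\|y_j\|_2^2\le(1+d^{-1/4})(1+\tau^2)d$. In that case $\lambda_j^2\le(1+d^{-1/4})^3\lambda^2$, so $\bar\Phi(\lambda_j)\ge\eta_-$.

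Since $|f_j|\le1$, we have $(m_+-m_-)/2\le1-2\bar\Phi(\lambda_j)$, and so $1-\alpha\ge\eta_-$. By (4), $4\mathbb E\mathcal L\ge(1-\alpha)n'/n$. This proves (c), without using privacy.

For (a), note that
$$V_++V_-\ge\int\big[(f_j-m_+)^2+(f_j-m_-)^2\big]\min(p_+,p_-)\ge(m_+-m_-)^2\,\bar\Phi(\lambda_j).$$
For jointly Gaussian $(b,x)$ with correlation $\varrho$, the Hermite expansion gives $\operatorname{Var}\mathbb E[f(x)\mid b]\le\varrho^2\operatorname{Var}f(x)$. Given $z_j$, the pair $(b_j,x_j)$ has $1-\varrho^2=(1+n'\tau_1^2)^{-1}\ge1/(2\chi)$. It follows that $\mathbb E(V_++V_-)/2\le2\chi\mathcal E_j$. By Cauchy–Schwarz,
$$\alpha_{jr}\le\sqrt{\chi\mathcal E_j/\eta_-}+n^{-4}.\tag{7}$$

*Step 3: privacy limits fluctuation.* Given $(\beta,z,y_j)$, reveal the vectors $e_i$, $i\ne j$, one at a time, starting with $e_r$. Let $D_{ij}$ be the martingale increments of $f_j$, so that $f_j-\bar f_j=\sum_iD_{ij}$. Put $S_i=\sum_j\mathbb ED_{ij}^2$ and $S=\sum_iS_i=\sum_j\mathcal E_j$.

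Under this conditioning, $f_j$ is symmetric in the $n'$ i.i.d. vectors $z_ie_i$. Its centered projections onto single vectors are orthogonal and have equal variance, so $S_r\le S/n'$.

Given $\mathcal G_i$, each $D_{ij}$ is a centered function of $\langle e_i,v_j\rangle$. Expand it in orthonormal Hermite polynomials, with coefficients $c_{jl}$ for $l\ge1$. Let $K$ be the Gram matrix of the $v_j$, and let $K_i$ omit index $i$. By the Schur product theorem, every entrywise power of $K_i$ has norm at most $\|K_i\|$. Therefore, for any signs $o_j$,
$$\mathbb E\Big[\Big(\sum_jo_jD_{ij}\Big)^2\Big|\,\mathcal G_i\Big]=\sum_{l\ge1}\sum_{j,j'}o_jo_{j'}c_{jl}c_{j'l}\langle v_j,v_{j'}\rangle^l\le\|K_i\|\sum_j\mathbb E[D_{ij}^2\mid\mathcal G_i].$$

We always have $\|K\|\le n$. Outside an event of probability $1/n$, all $\|y_j\|_2^2\ge d/2$, and then $\|K\|\le2\|Y\|^2/d$ for the data matrix $Y$. Since $\mathbb E\|Y\|^2\le C(n\Delta^2+n+d)$, we get $\mathbb E\|K\|\le C\chi$. Hence $\mathbb E\sigma_i\le C\sqrt{\chi S_i}$.

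Now (5), (6) and Cauchy–Schwarz give
$$S\le C\big(\epsilon\sqrt{n\chi}+\sqrt{\chi/n}+n\delta\big)\sqrt S .$$
As $\delta\le1/n\le\epsilon$, this yields $\sqrt{S/n'}\le C(\epsilon\sqrt\chi+n^{-1/2})$. Averaging (7) over $j$ proves (a).

**Proof of (b).** We may assume $\Delta^2\le\sqrt d$, since otherwise the bound is trivial.

*Step 1: planting records.* Put $\pi=\xi/(n\epsilon)$. Consider the modified model $y_i=t_i\beta+e_i$, with $t_r=z_r$. The other $t_i$ are independent, uniform on $[-1,1]$ with probability $\pi$, and uniform signs otherwise. Inequality (5) holds in this model, with the $t_i$ as labels.

Let $G_j(t)=\mathbb E[\zeta_j\mid t_j=t]$. Replacing one record other than $j$ or $r$ changes the law of $(\hat z_j,\hat z_r)$ by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. We can couple the records other than $j,r$ with the original model so that at most $n\pi$ of them differ on average. Hence
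$$\alpha_{jr}\le6\xi+\tfrac12\big(G_j(1)-G_j(-1)\big)=6\xi+\tfrac12\int_{-1}^1G_j'(t)\,dt.\tag{8}$$

*Step 2: integration by parts.* Write $\mathbb E_t$ for expectation given $t_j=t$. Differentiating the density of $y_j$ gives $G_j'(t)=\mathbb E_t[\zeta_j\langle\beta,e_j\rangle]$.

With the data and the $t_i$ fixed, the gradient in $\beta$ of the log joint density is $-\beta/\tau^2+\sum_it_ie_i$. The vector field $e_j=y_j-t\beta$ has divergence $-td$, and the algorithm does not see $\beta$. Integrating by parts in $\beta$ gives
$$G_j'(t)=\tau^2\sum_{i\ne j}\mathbb E_t[\zeta_jt_i\langle e_i,e_j\rangle]+\tau^2t\,\mathbb E_t[\zeta_j(\|e_j\|_2^2-d)].$$
The last term is at most $\tau^2\sqrt{2d}$.

Let $\phi$ be the $N(0,I_d)$ density, and let $p$ be the density of $y_j$ given $\beta$ in the modified model. Define
$$U_j=\frac1{2p(y_j)}\int_{-1}^1(y_j-t\beta)\,\phi(y_j-t\beta)\,dt .$$
Changing the measure of $y_j$ yields
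$$\tfrac12\int_{-1}^1G_j'(t)\,dt\le\tau^2\sqrt{2d}+\tau^2\sum_{i\ne j}\mathbb E[\zeta_jt_i\langle e_i,U_j\rangle].\tag{9}$$

*Step 3: tracing.* We apply (5) with $D_{ij}=t_i\langle e_i,U_j\rangle$. Here $\mathbb E|D_{ij}|\le\mathbb E\|U_j\|_2\le\sqrt d$, and
$$\mathbb E\sigma_i\le J:=\mathbb E\sup_{|o_j|\le1}\Big\|\sum_{j\ne r}o_jU_j\Big\|_2 .$$

The component of $U_j$ along $\beta$ has expected length at most 1. Its orthogonal component is $a_jy_j^\perp$, where $a_j=q(y_j)/p(y_j)$ and $q(y)=\frac12\int_{-1}^1\phi(y-t\beta)\,dt$. Given $\beta$, the weight $a_j$ depends only on $\langle y_j,\beta\rangle$, so the weights are independent of the Gaussian vectors $y_j^\perp$.

Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that a standard Gaussian matrix $G$ satisfies
$$\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}\langle Gu,v\rangle\le C\big(w(\mathcal U)\operatorname{rad}(\mathcal V)+w(\mathcal V)\operatorname{rad}(\mathcal U)\big),$$
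where $w$ is Gaussian width and $\operatorname{rad}$ is the largest Euclidean norm. Apply it to the box $\prod_j[-a_j,a_j]$ and the unit ball. Since $\mathbb Ea_j=1$, we get
$$J\le C\Big(n+\sqrt{dn\,\mathbb Ea_j^2}\Big).$$

It remains to bound $\mathbb Ea_j^2$. Clearly $p\ge\pi q$. We also have
$$\tfrac12\big(\phi(y-\beta)+\phi(y+\beta)\big)=e^{-\|\beta\|_2^2/2}\phi(y)\cosh\langle y,\beta\rangle\ge e^{-\|\beta\|_2^2/2}q(y),$$
so $p\ge e^{-\|\beta\|_2^2/2}q$. Since $\mathbb E[a_j\mid\beta]=1$,
$$\mathbb Ea_j^2\le\min\{1/\pi,\ \mathbb Ee^{\|\beta\|_2^2/2}\}.$$
As $\tau^2\le2/\sqrt d$, we have $\mathbb Ee^{\|\beta\|_2^2/2}=(1-\tau^2)^{-d/2}\le Ce^{\tau^2d/2}$. Thus $\mathbb Ea_j^2\le Cn/m_\xi$, and $J\le Cn(1+\sqrt{d/m_\xi})$.

Combining (5), (8) and (9),
$$\frac1{n'}\sum_{j\ne r}\alpha_{jr}\le6\xi+C\tau^2\Big[(1+n\delta)\sqrt d+(n\epsilon+1)\Big(1+\sqrt{d/m_\xi}\Big)\Big].$$
This proves (b), because $\tau^2\le2\Delta^2/d$ and $n\delta\le1\le n\epsilon$. $\square$

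### A.3 Proof of Proposition 4.2

Use the same prior, and put $X=\langle\hat v,\beta\rangle$. The vector field $\beta\mapsto\tanh(X)\hat v$ has divergence at most 1. Integration by parts in $\beta$ gives
$$\tau^{-2}\,\mathbb E[X\tanh X]\le1+\sum_i\mathbb E[\tanh(X)\langle\hat v,z_ie_i\rangle].$$
By Lemma A.3, each summand is at most $2\epsilon+2\delta\sqrt d$. Hence
$$\mathbb E[X\tanh X]\le C\big(n\epsilon\Delta^2/d+\Delta^2/\sqrt d\big)\to0 .$$
The integrand is nonnegative and the prior mass of $\Theta$ tends to 1. So the expectation also tends to zero along some sequence $\beta\in\Theta$, and then $X\to0$ in probability. The error on a new observation is $\bar\Phi(\pm X)$, which tends to $1/2$. $\square$

### A.4 Proof of Theorem 4.3

The definition of $\lambda$ gives
$$\max\{\lambda^2,\lambda\sqrt{d/n}\}\le\Delta^2\le\lambda^2+\lambda\sqrt{d/n}.$$

(i) Let $r>r^*$, and note that $r^*\ge0$. Then $\sqrt d/\Delta^2=n^{a_1/2+o(1)}$ and $\eta_\pm=n^{-r+o(1)}$. Condition (3) holds for large $n$ because
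$$2(1-b)>a_1+\max(1-r,b).$$
Theorem 3.4 and Proposition 4.1(c) give $\mathcal R=n^{-r+o(1)}$.

Now let $r<r^*$. If $a\ge1$, then $b<1/3$ and $\chi=n^{o(1)}$, so the bound in Proposition 4.1(a) is $n^{-b+r/2+o(1)}\to0$. If $a<1$, then $\Delta^2=(2r+o(1))\log n$ and $m_0=n^{1-r+o(1)}$. With $\xi=0$, the last term in Proposition 4.1(b) is
$$n^{1-b-a/2-\min(a,\,1-r)/2+o(1)}.$$
It tends to zero because $a+b>1$ and $r<a+2b-1$. The other terms also vanish.

(ii) Let $\theta>0$. Since $a_1+3b>2$, the ratio $\lambda$ grows polynomially, so $\eta_+\le n^{-3}$. Condition (3) then follows from $b<2/3$ and $\theta>0$.

Let $\theta<0$, and take $\xi=1/\log n$ in Proposition 4.1(b). Since $a>b$, we have $\min(d,m_\xi)\ge n^{b-o(1)}$, so the last term is at most $n^{\theta+o(1)}$. Finally, $\Delta^2/\sqrt d\to0$ because $b<2/3$. $\square$

## B Proofs of lemmas

### B.1 Proof of Lemma A.1

Note that (2) implies $\rho\sqrt k\le1/100$, and therefore $B\sqrt{2kM}\le h/400$.

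*Step 1: decomposition.* Write $A=W_0+P+H$, with $W_0$ and $P$ from step 2 of the algorithm. Then $|H_{ij}|\le B(\omega_i+\omega_j)$. If $X$ attains $\mu(A)$, then
$$\langle P,X\rangle/n\ge\mu(A)-\gamma-2Bk\ge\nu-8\gamma .$$
Since $X/n$ is positive semidefinite with trace one, the chosen unit eigenvector $f$ satisfies $f^\top Pf/\nu\ge1-8\gamma$. The entries of $P/\nu$ are at most $1/n$ in absolute value. Hence $\|P/\nu\|_F\le1$ and $\|f\|_1^2/n\ge1-8\gamma$. It follows that
$$\|P/\nu-ff^\top\|_F^2\le16\gamma,\qquad\|ff^\top-u^0u^{0\top}/n\|_F^2\le16\gamma .$$
Consequently,
$$A=\nu u^0u^{0\top}/n+W+H,\qquad\|W\|\le\gamma+32\sqrt\gamma\le h/200.\tag{10}$$

For any $w$, we have $|(Hw)_j|\le B\omega_j\|w\|_1+B\langle\omega,|w|\rangle$, and $\|\omega\|_2\le\sqrt k$. Split $Hw$ according to these two terms. If $\|w\|_0\le2M$, then (10) gives $Aw=p+q$ with
$$\|p\|_2\le\Big(4\sqrt{\tfrac{2M}n}+\tfrac h{200}+B\sqrt{2kM}\Big)\|w\|_2\le\tfrac h8\|w\|_2,\qquad\|q\|_\infty\le B\sqrt k\,\|w\|_2.\tag{11}$$
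In particular, for such $w$ and any set $D$ of at most $2M$ indices,
$$\|(Aw)_D\|_2\le\tfrac h4\|w\|_2.\tag{12}$$

*Step 2: the initial point is near the anchor.* The iteration is odd, so we may negate $u^0$ and assume that $a=\nu\langle u^0,v\rangle/n\ge0$. By (10),
$$\|Av-au^0\|_1\le hn/200+2Bkn\le hn/100 .$$
Call an index exceptional if it violates the anchor property. At a non-exceptional index with $v_j\ne u_j^0$, we have $|(Av-au^0)_j|\ge a+2h$. Hence
$$\|u^0-v\|_0\le\frac M4+\frac{hn}{100(a+2h)}.$$
The right side is at most $n/4$, which gives $a\ge1/2$. Substituting this back yields $\|u^0-v\|_0\le hn/32$.

*Step 3: the disagreement shrinks.* Let $\Psi(\cdot)=\Pi_1(A\,\cdot/h)$. Take $v+w\in[-1,1]^n$ with $m=\|w\|_0\le hn/32$. At a non-exceptional index, $\Psi(v+w)_j\ne v_j$ requires $|(Aw)_j|>h$. By (10),
$$|(Aw)_j|\le\frac{8m}n+2Bk+|(Ww)_j|+2Bm\omega_j\le\frac h2+|(Ww)_j|+2Bm\omega_j .$$
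So one of the last two terms must exceed $h/4$. The first does so for at most $64\|W\|^2m/h^2\le m/4$ indices. The second does so for at most $8Bkm/h\le m/4$ indices. Thus
$$\|\Psi(v+w)-v\|_0\le M/4+m/2 .$$
After $n_1=\lceil\log_2n\rceil$ steps, the iterate therefore lies in
$$\mathcal V=\{v'\in[-1,1]^n:\|v'-v\|_0\le M\},$$
and $\Psi$ maps $\mathcal V$ into itself.

*Step 4: contraction.* Two points of $\mathcal V$ differ in at most $2M$ entries, and so do their images. By (12), $\Psi$ contracts Euclidean distances on $\mathcal V$ by a factor $1/4$. Since $\|A\|\le nB$,
$$\|x-Au\|_2\le nB\,\|u^{N_0-1}-u^{N_0}\|_2\le nB\cdot2\sqrt n\,4^{-(n_1+1)}\le B.\qquad\square$$

### B.2 Proof of Lemma 3.3

Suppose that Structure$(t)$ and Margin$(t)$ hold for $A$, with $t<k$. We prove the sensitivity bound and show that both conditions hold for $A'$ at level $t+1$. This gives $\Gamma'\le\Gamma+1$, which is trivial when $\Gamma=k$. The reverse inequality follows by symmetry.

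*Structure.* Set row and column $i$ of $W_0$ to zero, and set $\omega_i=1$. This does not increase $\|W_0\|$, and it increases $\|\omega\|_1$ by at most 1. Since $|A'_{ij}|\le B$ and $|\mu(A')-\mu(A)|\le4B$, Structure$(t+1)$ holds for $A'$.

*Sensitivity.* By (2) and $M\ge1600k$, we have $q_t\le h\sqrt M/4$ and $4h-3Bt\ge3.9h$. So at most $M/16$ indices have $|x_j|<2.9h$. For every other $j\ne i$, we have $u_j=\operatorname{sign}(x_j)$ and $|(A'u)_j-x_j|\le3B$. Thus $u$ is an anchor of $A'$.

By Lemma A.1, after possibly negating $(x',u')$, we have $\|x'-A'u'\|_2\le B$ and $\|u'-u\|_0\le M$. Let $w$ be $u'-u$ with entry $i$ set to zero. For $j\ne i$,
$$x_j'-x_j=(A'w)_j+b_j+r_j,$$
where $b_j=A'_{ji}u'_i-A_{ji}u_i$ satisfies $|b_j|\le2B$, and $\|r\|_2\le2B$. Apply (12) to $A'$ on the support of $w$. Since $\Pi_1$ is 1-Lipschitz,
$$h\|w\|_2\le\tfrac h4\|w\|_2+2B\sqrt M+2B .$$
Hence $\|w\|_2\le\rho$.

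*Margin.* Write $A'w=p+q$ as in (11). Away from index $i$, we have $x'-x=(p+r)+(q+b)$, where
$$\|p+r\|_2\le h\rho/8+2B\le3B\sqrt M,\qquad\|q+b\|_\infty\le B\sqrt k\,\rho+2B\le3B .$$
Lowering the threshold by $3B$ absorbs the second part. Index $i$ contributes at most $16h^2$ to the squared norm. Therefore
$$\big\|(4h-3B(t+1)-|x'|)_+\big\|_2^2\le(q_t+3B\sqrt M)^2+16h^2\le q_{t+1}^2.\qquad\square$$

### B.3 Proof of Lemma A.2

Let $G$ be the matrix with rows $e_i$. Put $w_i=z_iy_i$, $\bar w=n^{-1}\sum_iw_i$ and $s^2=\|\beta\|_2^2+d/n$. Note that $s\ge\Delta\ge\lambda\ge1$ and $\|\beta\|_2^2/s\ge\lambda$.

The residuals $w_j-\bar w$ are independent of $\bar w$. After adjoining one independent Gaussian variable, we can write
$$\langle w_j-\bar w,\bar w\rangle=-\|\bar w\|_2(g_j-\bar g),$$
where the $g_j$ are i.i.d. standard normal with average $\bar g$.

We use the standard tail bounds for Gaussian variables, their products and the extreme singular values of a Gaussian matrix. With probability at least $1-n^{-3}$, all of the following hold:
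$$\max_{i\ne j}|\langle y_i,y_j\rangle|\le T,\qquad\max_j\big|\|y_j\|_2^2-d\big|\le T,$$
$$\|GG^\top-dI\|\le C(\sqrt{nd}+n),\qquad\|G\beta\|_2\le C\sqrt n\,\Delta,$$
$$\big|\|\bar w\|_2^2-s^2\big|\le Cs\sqrt{\tfrac{\log n}n},\qquad|\bar g|\le C\sqrt{\tfrac{\log n}n},\qquad\max_j|g_j|\le C\sqrt{\log n}.$$

On this event no entry is truncated, so
$$n\Delta^2\Big(A-\frac{\nu zz^\top}n\Big)=z(G\beta)^\top+(G\beta)z^\top+(GG^\top-dI)-\operatorname{diag}(\|y_j\|_2^2-d).$$
Hence $\|A-\nu zz^\top/n\|\le C/\lambda+C/n\le\gamma$ when $C_1$ is large.

For the margins,
$$\Delta^2z_j(Az)_j=\|\bar w\|_2^2-\frac{\|w_j\|_2^2}n-\|\bar w\|_2(g_j-\bar g)\ge\|\beta\|_2^2\Big(1-\frac{C_0}n\Big)-s\big((g_j)_++1\big)$$
for $n\ge C$. Thus $z_j(Az)_j\ge\nu\big(1-((g_j)_++2)/\bar\lambda\big)$.

Put $\theta=(1-6h)\bar\lambda\ge0$. Since $h\bar\lambda\ge8$ and $1\le\nu\le4$,
$$(5h-z_j(Az)_j)_+\le\frac4{\bar\lambda}(g_j-\theta)_+\le\frac h2(g_j-\theta)_+ .$$
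We take $Z=\frac14\sum_j(g_j-\theta)_+^2$. Each summand satisfies
$$\mathbb Ee^{(g_j-\theta)_+^2/4}\le1+\frac{e^{-\theta^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-t^2/4}\,dt\le1+\eta .$$
By independence, $\mathbb Ee^Z\le e^{n\eta}$. $\square$

### B.4 Proof of Lemma A.3

Let $O'$ be the output on an independent copy of $e$. Apply the privacy inequality to the positive and negative parts of $F(\cdot,e)$, with both inputs fixed, and then average. This gives
$$\mathbb EF_+(O,e)\le e^\epsilon\,\mathbb EF_+(O',e)+\delta\bar F,\qquad\mathbb EF_-(O,e)\ge e^{-\epsilon}\,\mathbb EF_-(O',e)-\delta\bar F .$$
Since $O'$ is independent of $e$, we have $\mathbb EF_+(O',e)=\mathbb EF_-(O',e)\le\sigma/2$. Subtracting and using $\sinh\epsilon\le2\epsilon$ proves the first inequality. Applying the privacy inequality to $|F|$ and using $e^\epsilon\le3$ proves the second. $\square$
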